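# Sharp limits on detecting individual-level synergy in hybrid SMART-MRT designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid SMART-MRT randomizes a slow intervention component between participants and a fast component, such as a prompt, repeatedly within them. Li, Nahum-Shani and Dempsey (2026) assess synergy by comparing mean prompt effects across regimes. We ask how much more a trial can establish about synergy in individuals when, as in their framework, carryover is unrestricted. For a constant prompt probability, we bound the mean squared individual synergy below by their mean contrasts plus a term computed from serial covariances.

The remaining results concern two-arm trials that record only prompts and outcomes. With prompt probability 1/2 and Gaussian effect scores, the bound is attained. For the Gaussian random-slope model with equal mean effects and equal residual variances, we find the exact boundary of detectability at every horizon. If person-level effect estimates have reliability at most 3/4 in both arms, then a population in which nobody has synergy generates exactly the same data. The constant 3/4 is best possible. Beyond the boundary, a test that splits each trajectory once is consistent. It is locally asymptotically most powerful at boundary points with a unique best split. For binary and bounded count outcomes near a law of full support, mean contrasts given past prompts are the only testable implications of no synergy.

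## 1. Introduction

Many behavioral interventions combine human support, revised every few weeks, with digital prompts that can change every few hours. The hybrid SMART-MRT design studies both at once (Nahum-Shani et al., 2022). A sequential multiple assignment randomized trial (SMART) assigns the slow component, and a micro-randomized trial (MRT) assigns the prompts. One reason to combine them is to learn whether the slow component changes how people respond to prompts.

An average can miss such a change. Coaching might make a prompt more useful for half of the participants and less useful for the rest. The mean prompt effect would stay the same, although the components would interact in every participant. Because each participant is randomized many times, a hybrid trial can estimate the spread of prompt effects under each regime. It is then tempting to read a difference in spread as evidence of synergy. This paper determines when that reading is justified.

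### 1.1 The M-Bridge Study and Existing Analyses

M-Bridge randomized first-year college students to early or late feedback about drinking. While they remained eligible, it also randomized them with equal probability between two prompts at each of four surveys. Li, Nahum-Shani and Dempsey (2026), hereafter LND, use this study to develop causal estimands and estimators for hybrid designs. Their estimands extend the excursion effects of Boruvka et al. (2018), so earlier prompts may affect later outcomes in any way. The estimands are population means, and LND name individual heterogeneity as the first limitation of their work.

Several literatures bear on this limitation. VanderWeele and Robins (2008) give conditions under which binary data at a single time imply an interaction in some individual. Repeated crossover trials estimate the variance of individual effects when carryover is absent (Senn, 2016). A recent study of survey experiments (arXiv:2612.31006) uses covariances across rounds for the same purpose and notes that interactive carryover contaminates them. For MRTs, Qian, Klasnja and Murphy (2020) estimate heterogeneity with linear mixed models, whose person-level interpretation rests on the model. In econometrics, separating heterogeneity from dynamics is a long-standing problem (Heckman, 1981; Chamberlain, 2022), and Lee (2026) bounds the coefficient distribution in dynamic random coefficient models.

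None of this work, to our knowledge, determines what comparing two regimes can establish about individual synergy under unrestricted carryover.

### 1.2 Our Contributions

We make four contributions. Throughout, the prompt probability is constant. The sharpness and impossibility results concern two-arm trials that record only prompts and outcomes, and the Gaussian ones take the prompt probability to be 1/2.

First, we improve the lower bound on individual synergy that follows from LND's estimands. The new bound needs only second moments. For Gaussian laws, no other feature of the data can improve it (Theorem 1).

Second, we solve the random-slope model exactly (Theorem 2). Suppose the arms share their mean effects and residual variance, and have slope variances $s_1^2>s_0^2$. Let $r$ be the reliability of a participant's own effect estimate in arm 1. Up to an explicit rounding term, synergy can be detected exactly when

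$$s_0^2/s_1^2<4r-3 .$$

On the other side of the boundary we construct a population with no synergy and the same observed law.

Third, we go beyond random slopes. Over $T$ decision points, the smallest departure from white-noise covariance that can reveal synergy in Gaussian data is asymptotic to $\pi/(2\log T)$ (Theorem 3). For discrete outcomes near a law of full support, only mean contrasts can reveal it (Theorem 4).

Fourth, we give a test that is consistent beyond the random-slope boundary. It has optimal local power at boundary points with a unique best split (Theorem 5).

Section 2 sets up the problem and gives a three-period example. Section 3 contains the identification results, Section 4 the test, and Section 5 some numerical values. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Study Design and Notation

There are $T\ge2$ decision points. At time $t$ a prompt $A_t\in\{0,1\}$ is assigned, and then a proximal outcome $Y_{t+1}$ is observed. We write $\bar A_t=(A_1,\dots,A_t)$.

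We compare two embedded regimes, labeled $z=0,1$, with potential outcomes $Y_{t+1}(z,\bar a_t)$. As in LND, a prompt assigned at an ineligible time is not delivered. Let $U$ collect all of a participant's potential variables. We call a law for $U$ a *population*.

**Assumption 1.** Consistency holds, and potential outcomes have finite second moments. The slow treatments are sequentially randomized with known positive probabilities. Under both regimes, the prompts are independent Bernoulli$(p)$ variables, independent of $U$, with $0<p<1$.

The assumption places no restriction on carryover. The law $P_z$ of the prompts and outcomes under regime $z$ is identified by the usual SMART weights.

By a *two-arm trial* we mean one in which $z$ is assigned by a single randomization at baseline, and only $z$, the prompts and the outcomes are recorded. The law of its data is determined by $(P_1,P_0)$ and the allocation probability.

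### 2.2 Causal Estimands

The individual prompt effect and the individual synergy at time $t$ are

$$\tau_t^z=Y_{t+1}\big(z,(\bar A_{t-1},1)\big)-Y_{t+1}\big(z,(\bar A_{t-1},0)\big),\qquad S_t=\tau_t^1-\tau_t^0 .$$

LND's estimand (I.A) is $\beta_t^z=\mathbb E\tau_t^z$. Its contrast across regimes is $\delta_t=\mathbb ES_t$. We study

$$\Psi=\frac1T\sum_{t=1}^T\mathbb ES_t^2$$

and the hypothesis $H_0:\Psi=0$ that nobody has proximal synergy. The mean contrasts give the bound $\Psi\ge\|\delta\|^2/T$.

A population is *additive* if $Y_{t+1}(1,\bar a_t)-Y_{t+1}(0,\bar a_t)$ does not depend on $\bar a_t$. Additivity implies $H_0$, and it also excludes delayed synergy.

A pair $(P_1,P_0)$ is *compatible* if some population satisfying $H_0$ generates it. At a compatible pair, every level-$\alpha$ test of $H_0$ in a two-arm trial rejects with probability at most $\alpha$, whatever the sample size.

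### 2.3 Scores and Models

Let $g_t^z$ be a fixed square-integrable function of the history under regime $z$ before $A_t$ is drawn. Define the effect score

$$R_t^z=\frac{A_t-p}{p(1-p)}\big\{Y_{t+1}(z,\bar A_t)-g_t^z\big\}.$$

With $\mathcal F_t=\sigma(U,\bar A_t)$, averaging over $A_t$ gives

$$\mathbb E(R_t^z\mid\mathcal F_{t-1})=\tau_t^z .\tag{1}$$

This is the martingale property used by Bojinov and Shephard (2019). The vector $R^z$ has mean $\beta^z$, and its covariance matrix $\Sigma^z$ is identified.

Write $\xi_t=2A_t-1$ and $x_t=2a_t-1$. We call $P_z$ a *Gaussian score law* if $p=1/2$ and

$$Y_{t+1}=g_t^z+\tfrac12\xi_tR_t^z,\qquad R^z\sim N(\beta^z,\Sigma^z)\ \text{independent of }\bar A_T .\tag{2}$$

The main example is the random-slope model

$$Y_{t+1}=g_t^z+(A_t-\tfrac12)(\beta_t+b)+\epsilon_t .\tag{3}$$

Here $b\sim N(0,s_z^2)$ and the $\epsilon_t\sim N(0,\sigma_z^2)$ are independent of each other and of the prompts. The scores are $R_t^z=\beta_t+b+2\xi_t\epsilon_t$. Hence (2) holds with $\delta=0$ and

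$$\Sigma^z=v_zI+s_z^2\mathbf 1\mathbf 1^\top,\qquad v_z=4\sigma_z^2 .\tag{4}$$

**Example.** Take $T=3$, $g_t^z=\beta_t=0$, $v_0=v_1=2$, $s_1^2=2$ and $s_0=0$. Read causally, (3) says that prompts affect nobody under regime 0 and almost everybody under regime 1.

Now consider a second population. Each participant has independent traits $J_1,J_2\sim N(0,1)$ and $N_1,N_2,N_3\sim N(0,2)$. Under both regimes the prompt effects are

$$(\tau_1,\tau_2,\tau_3)=(0,\ x_1J_1,\ x_1J_1+x_2J_2).$$

The outcomes are $Y_{t+1}(z,\bar a_t)=(x_t\tau_t+e_t^z)/2$, where

$$e^1=(2J_1,\ J_2+N_2,\ N_3),\qquad e^0=(N_1,\ -J_2,\ 0).$$

This population is additive. Given any prompt sequence, its scores are distributed as

$$R^1=(2J_1,\ J_1+J_2+N_2,\ J_1+J_2+N_3),\qquad R^0=(N_1,\ J_1-J_2,\ J_1+J_2).$$

Their covariance matrices are $2I+2\cdot\mathbf 1\mathbf 1^\top$ and $2I$. The two populations therefore generate the same data. In the second one, the slow component changes only what early outcomes reveal about later prompt effects.

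## 3. Identification

### 3.1 A Sharp Bound

The trial does not identify the cross-covariance $C=\operatorname{Cov}(R^1,R^0)$. Call a matrix $C$ *feasible* if

$$M(C)=\begin{pmatrix}\Sigma^1&C\\C^\top&\Sigma^0\end{pmatrix}\succeq0 .$$

For feasible $C$, let $(G^1,G^0)\sim N(0,M(C))$. Let $\mathcal G_t$ be generated by both processes up to time $t$. Define

$$K=\min_{C\text{ feasible}}\ \frac1T\sum_{t=1}^T\mathbb E\Big[\big\{\mathbb E(G_t^1-G_t^0\mid\mathcal G_{t-1})\big\}^2\Big].\tag{5}$$

This is a finite-dimensional convex program that depends only on $(\Sigma^1,\Sigma^0)$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *Every population satisfies $\Psi\ge\|\delta\|^2/T+K$.*
2. *In a two-arm trial with Gaussian score laws, some population generating $(P_1,P_0)$ attains equality. If the bound is zero and the $g_t^z$ are nonrandom, this population can be chosen additive.*
3. *$K=0$ if and only if some feasible $C$ satisfies*

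$$C_{tu}=\Sigma^1_{tu}\quad(t<u),\qquad C_{tu}=\Sigma^0_{tu}\quad(t>u).\tag{6}$$

For Gaussian score laws, $K$ is thus exactly the amount by which the bound from mean contrasts can be improved.

Problem (5) resembles adapted transport between Gaussian processes (Gunasingam and Wong, 2024). The cost is different, and our couplings need not be causal in either direction. The Example uses a drift that is invisible in a process's own filtration. That device is familiar from Kyle (1985) and Föllmer, Wu and Yor (1999).

### 3.2 The Random-Slope Model

Fix a split $k\in\{1,\dots,T-1\}$. Let $R_-^z$ be the average of the first $k$ scores and $R_+^z$ the average of the rest. When $R_-^1$ has positive variance, put

$$\rho_k=\frac{\operatorname{Cov}(R_-^1,R_+^1)}{\operatorname{sd}(R_-^1)}-\operatorname{sd}(R_+^0).$$

A positive value means that the predictable part of the late score under regime 1 varies more than the entire late score under regime 0. Appendix A shows that

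$$\Psi\ge K\ge(1-k/T)\max(\rho_k,0)^2 .\tag{7}$$

For random slopes with equal residual variances, these $T-1$ comparisons detect everything that can be detected.

**Theorem 2.** *Let $\Sigma^1,\Sigma^0$ have the form (4), with $v_0,v_1>0$. In parts 1 and 2, assume $v_0=v_1=v$ and $s_1>s_0\ge0$.*

1. *$K=0$ if and only if $\rho_k\le0$ for every $k$, that is,*

$$\frac{ks_1^4}{v+ks_1^2}\le s_0^2+\frac v{T-k},\qquad k=1,\dots,T-1.\tag{8}$$

2. *Define the reliability $r=s_1^2/(s_1^2+v/T)$. Condition (8) holds if $s_0^2/s_1^2\ge4r-3$. It fails if*

$$s_0^2/s_1^2<1-\frac{4(1-r)}{1-T^{-2}} .$$

   *If $s_0=0$ and $3$ divides $T$, then (8) holds exactly when $r\le3/4$. For fixed $v,s_0,s_1$, we have $K\to(s_1-s_0)^2$ as $T\to\infty$.*

3. *For general parameters, set*

$$f_z(q)=q+\frac{(s_z^2-q)^2}{v_z+s_z^2-q}\quad\text{if }q<v_z+s_z^2,$$

   *and $f_z(q)=\infty$ otherwise. Let $q_0=0$ and $q_t=\max_zf_z(q_{t-1})$. Then $K=0$ if and only if $q_{T-1}\le\min_z(v_z+s_z^2)$.*

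Theorems 1 and 2 give a dichotomy for a two-arm trial that follows (3) with a common residual variance. If (8) holds, no test of $H_0$ has power above its level. If (8) fails, every population with these score covariances has synergy, whether or not it is Gaussian.

**Remark 1 (The role of carryover).** Suppose $\tau_u^z$ depends on past prompts only through the last $L$ of them. For $u-t>L$, equation (1) and independence of the prompts give

$$\mathbb E(R_t^zR_u^z)=\mathbb E\{\mathbb E(\tau_t^z\mid U)\,\mathbb E(\tau_u^z\mid U)\}.$$

Then $H_0$ forces $\Sigma^1_{tu}=\Sigma^0_{tu}$. If $L\le T-2$, any difference in slope variances would establish synergy. The threshold in (8) is the price of leaving carryover unrestricted.

The carryover needed is simple. In the construction of Appendix B, the prompt at time $t$ shifts all later prompt effects by a person-specific amount $\pm J_t$.

**Remark 2 (Random intercepts).** Take $g_t^z=\beta_t=0$, and add to (3) an independent random intercept with fixed finite variance. Adding the same intercept to our construction preserves additivity, so (8) still implies compatibility.

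Conversely, compute the scores using the running mean of past outcomes as the control function. Their covariance is (4) plus a diagonal matrix with entries $O(1/t)$. If $Ts_z^2/v$ is fixed and $k/T$ has a limit in $(0,1)$, this changes $\rho_k$ by $o(T^{-1/2})$. The boundary $s_0^2/s_1^2=4r-3$ is therefore asymptotically unchanged.

### 3.3 Other Serial Covariances

Other covariance patterns can reveal synergy from smaller departures. Let $\|\cdot\|$ be the operator norm. Let $\varepsilon_T$ be the supremum of all $\varepsilon\in[0,1)$ such that $K=0$ whenever $\|\Sigma^z-I\|\le\varepsilon$ for both $z$.

**Theorem 3.** *As $T\to\infty$, $\ \varepsilon_T=\{1+o(1)\}\,\pi/(2\log T)$.*

For Gaussian score laws with equal means, no covariance pattern inside this radius can refute $H_0$. Stationary patterns can do so once the radius is enlarged by any fixed factor and $T$ is large.

The logarithm and its constant come from the known norm of triangular truncation (Angelos, Cowen and Narayan, 1992; Mathias, 1993). Our contribution here is the reduction to it.

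### 3.4 Discrete Outcomes

The limitation is not peculiar to Gaussian data. Let outcomes take values in $\{0,\dots,m\}$, with $m\ge1$. Call a law of prompts and outcomes a *protocol law* if each $A_t$ is Bernoulli$(p)$ independently of the past.

**Theorem 4.** *Fix $T$, $m$, $p\in(0,1)$ and a protocol law $P$ with full support. Then $P$ has a neighborhood with the following property. In a two-arm trial, protocol laws $P_1,P_0$ in this neighborhood are compatible if and only if*

$$\mathbb E(R_t^1\mid\bar A_{t-1})=\mathbb E(R_t^0\mid\bar A_{t-1}),\qquad t=1,\dots,T.\tag{9}$$

Condition (9) says that LND's mean contrast vanishes within each history of past prompts. When both arms are close to such a law $P$, no variance, serial correlation or higher moment supplies a further restriction.

## 4. Estimation and Inference

Consider a two-arm trial with $n$ independent participants and fixed allocation probabilities $\pi_0,\pi_1>0$. Hold $T$, $k$ and the functions $g_t^z$ fixed. Estimate $\rho_k$ by inserting the sample covariances from each arm.

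Let $\omega^2$ be the asymptotic variance of $\sqrt n(\hat\rho_k-\rho_k)$. Let $\hat\omega^2$ be its delta-method estimate from sample moments. The *split test* rejects when

$$\sqrt n\,\hat\rho_k/\hat\omega>c_\alpha,$$

where $c_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function.

**Theorem 5.**

1. *Suppose the scores have finite fourth moments, $\Sigma^1,\Sigma^0$ are nonsingular, and $\omega>0$. Under $H_0$, the split test has asymptotic rejection probability at most $\alpha$. If $\rho_k>0$, its power tends to one.*

2. *Consider Gaussian score laws with fixed common mean. Let $\theta=(\Sigma^1,\Sigma^0)$ satisfy the assumptions of Theorem 2(1) and condition (8), with equality at $k$ only. Let $H$ be a pair of symmetric matrices along which $\rho_k$ has derivative $\dot\rho(H)>0$ at $\theta$.*

   *Suppose a sequence of tests has asymptotic level $\alpha$ along every compatible sequence $\theta+O(n^{-1/2})$. Then the limit superior of its power at $\theta+H/\sqrt n$ is at most*

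$$\Phi\{\dot\rho(H)/\omega-c_\alpha\}.$$

   *The split test satisfies this level condition and attains the bound.*

The split need not be known in advance. One can maximize $\hat\rho_k$ on a pilot subsample whose size tends to infinity and is $o(n)$, and test on the remaining participants. The level is preserved by conditioning on the pilot. In the setting of part 2, the correct split is chosen with probability tending to one.

## 5. Numerical Illustration

Take model (3) with $s_0=0$ and common residual standard deviation $\sigma$. Table 1 gives the largest standardized heterogeneity that can occur without any individual synergy. The entries are calculated from (8). When $3$ divides $T$, the value is $\sqrt{12/T}$.

**Table 1.** *The boundary of detectability when $s_0=0$.*

| Decision points $T$ | 4 | 12 | 48 | 210 |
|---|---|---|---|---|
| Binding split $k$ | 1 | 4 | 16 | 70 |
| Largest compatible $s_1/\sigma$ | 1.75 | 1.00 | 0.50 | 0.24 |

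The first column has the horizon of M-Bridge, although that study's counts and eligibility rule do not follow (3). The last has the horizon of the HeartSteps trial analyzed by Qian, Klasnja and Murphy (2020). For any positive $s_1/\sigma$ below these values, a large trial would show that the slope variances differ. It could not show that the components interact in anyone.

## 6. Discussion

Mean contrasts do not exhaust what a hybrid trial can reveal about synergy. Serial covariances add the term $K$, and for Gaussian score laws nothing further can be added. In the random-slope model with equal residual variances, that term is exactly zero when reliability is at most 3/4. Conclusions about individual synergy in that range require further assumptions, such as a limit on carryover, or further measurements.

Three limitations remain. First, the exact boundary is for Gaussian laws with $p=1/2$. For other laws our bounds remain valid, but higher moments or recorded covariates may reveal more. The neighborhood in Theorem 4 may also shrink with $T$.

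Second, we require a constant prompt probability shared by both regimes. If regimes induce different distributions of past prompts, even their mean prompt effects can differ without individual synergy.

Third, we give in closed form only the region where $K$ vanishes. Its positive values must be computed from (5) or bounded by (7).

## Appendix A: Identification Results

**The minimum in (5).** The feasible set is compact and convex, and it contains $C=0$. The $t$-th summand in (5) equals

$$\sup_V\{2\operatorname{Cov}(G_t^1-G_t^0,V)-\operatorname{Var}V\},$$

where $V$ ranges over linear combinations of the earlier coordinates. This is a supremum of affine functions of $C$. It is therefore convex and lower semicontinuous, and the minimum is attained.

**Proof of Theorem 1(1).** Take $C=\operatorname{Cov}(R^1,R^0)$. Let $V_t$ be the best affine predictor of $R_t^1-R_t^0$ from the earlier scores of both regimes. Those scores are $\mathcal F_{t-1}$-measurable. By (1), $V_t$ is also the projection of $S_t$ onto their affine span, so

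$$\mathbb ES_t^2\ge\mathbb EV_t^2=\delta_t^2+\operatorname{Var}V_t .$$

The last variance depends only on $M(C)$, and so it equals the $t$-th summand in (5). Averaging over $t$ proves the claim.

**Proof of Theorem 1(2).** Choose a minimizing $C$. Write the bivariate process $G_t=(G_t^1,G_t^0)^\top$ in innovation form:

$$G_t=\sum_{u<t}B_{tu}e_u+e_t .$$

The $B_{tu}$ are constant $2\times2$ matrices. The $e_t=G_t-\mathbb E(G_t\mid\mathcal G_{t-1})$ are independent centered Gaussian vectors, possibly degenerate.

Give each participant a copy of $(e_1,\dots,e_T)$, independent of the prompts. Define recursively

$$\mu_t=\sum_{u<t}x_uB_{tu}e_u,\qquad Y_{t+1}(z,\bar a_t)=g_t^z+\tfrac12x_t(\beta_t^z+\mu_t^z)+\tfrac12e_t^z .\tag{10}$$

Here $g_t^z$ is evaluated at the potential history under $(z,\bar a_{t-1})$. Then

$$\tau_t^z=\beta_t^z+\mu_t^z,\qquad R_t^z=\beta_t^z+\mu_t^z+\xi_te_t^z .$$

Given the prompts, $(\xi_te_t)_{t\le T}$ has the law of $(e_t)_{t\le T}$. Hence $R^z\sim N(\beta^z,\Sigma^z)$ independently of the prompts. By (2), the population generates $P_z$.

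Moreover, $\mu_t^1-\mu_t^0$ has the law of $\mathbb E(G_t^1-G_t^0\mid\mathcal G_{t-1})$. This gives $\Psi=\|\delta\|^2/T+K$.

If this value is zero, then $\beta^1=\beta^0$. Also $\mu_t^1=\mu_t^0$ almost surely for every prompt sequence, because each sequence has positive probability. The regime effect in (10) is then $g_t^1-g_t^0+(e_t^1-e_t^0)/2$. For nonrandom $g_t^z$, it does not depend on the prompts.

**Proof of Theorem 1(3).** The objective in (5) vanishes exactly when $G_u^1-G_u^0$ is uncorrelated with $G_t^1$ and $G_t^0$ for all $t<u$. These conditions are (6). ∎

**Proof of (7).** Let $S_+$ be the average of $S_t$ over $t>k$. By (1), $R_+^1-R_+^0-S_+$ has mean zero given $\mathcal F_k$. Therefore

$$\operatorname{Cov}(R_-^1,R_+^1)=\operatorname{Cov}(R_-^1,R_+^0+S_+)\le\operatorname{sd}(R_-^1)\{\operatorname{sd}(R_+^0)+\operatorname{sd}(S_+)\}.$$

Thus $\operatorname{sd}(S_+)\ge\rho_k$. Jensen's inequality gives

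$$\Psi\ge(1-k/T)\,\mathbb ES_+^2\ge(1-k/T)\max(\rho_k,0)^2.$$

Apply this to the population (10) with $\beta^1=\beta^0=0$. It has the same covariance matrices and satisfies $\Psi=K$. ∎

## Appendix B: Proof of Theorem 2

We first construct the coupling.

**Lemma.** *Suppose $q_0=0$, $q_t\ge\max_zf_z(q_{t-1})$ for $1\le t<T$, and $q_{T-1}\le\min_z(v_z+s_z^2)$. Then $K=0$.*

*Proof.* Since $f_z(q)\ge q$, the sequence is nondecreasing and finite. For $t<T$, take independent centered Gaussian triples $(J_t,e_t^1,e_t^0)$ with

$$\operatorname{Var}J_t=q_t-q_{t-1},\qquad\operatorname{Var}e_t^z=v_z+s_z^2-q_{t-1},\qquad\operatorname{Cov}(J_t,e_t^z)=s_z^2-q_{t-1}.$$

The inequality $q_t\ge f_z(q_{t-1})$ says that the covariance matrix of $(J_t,e_t^z)$ is positive semidefinite. We complete the triple by making $e_t^1$ and $e_t^0$ conditionally independent given $J_t$. At time $T$, take $e_T^1,e_T^0$ independent of each other and of the past, with variances $v_z+s_z^2-q_{T-1}$.

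Set $G_t^z=\sum_{u<t}J_u+e_t^z$. Then $\operatorname{Var}G_t^z=v_z+s_z^2$. For $t<u$,

$$\operatorname{Cov}(G_t^z,G_u^z)=q_{t-1}+(s_z^2-q_{t-1})=s_z^2 .$$

So $G^z$ has covariance (4). The difference $G_t^1-G_t^0=e_t^1-e_t^0$ is independent of the past, and hence $K=0$. ∎

By the sign symmetry used for (10), a population generating (3) is

$$Y_{t+1}(z,\bar a_t)=g_t^z+\tfrac12x_t\Big(\beta_t+\sum_{u<t}x_uJ_u\Big)+\tfrac12e_t^z .$$

**Part 1.** For $0\le k\le T-1$, write

$$\ell_k=\frac{ks_1^4}{v+ks_1^2},\qquad h_k=s_0^2+\frac v{T-k}.$$

From (4), $\rho_k=\sqrt{\ell_k}-\sqrt{h_k}$ for $k\ge1$. So (7) shows that (8) is necessary.

For sufficiency, note that on $q<v+s_0^2$,

$$f_z(q)=s_z^2-v+\frac{v^2}{v+s_z^2-q},$$

$$f_1(q)-f_0(q)=(s_1^2-s_0^2)\Big\{1-\frac{v^2}{(v+s_1^2-q)(v+s_0^2-q)}\Big\}.$$

On this range each $f_z$ is strictly increasing, and $f_1-f_0$ is strictly decreasing. Substitution also gives

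$$\ell_{k+1}=f_1(\ell_k),\qquad h_{k+1}=f_0(h_k),\qquad 0\le k\le T-2.\tag{11}$$

Assume (8). Then $\ell_k\le h_k$ for all $k$, and $h_k<v+s_0^2$ for $k\le T-2$. Let $j$ be the first index in $\{0,\dots,T-2\}$ with $f_0(\ell_j)>f_1(\ell_j)$, or $j=T-1$ if there is none. Put

$$q_t=\ell_t\quad(t\le j),\qquad q_t=f_0(q_{t-1})\quad(t>j).$$

By (11) and monotonicity of $f_0$, we have $q_t\le h_t$ throughout. In particular $q_{T-1}\le v+s_0^2$.

For $t\le j$, the choice of $j$ gives $q_t=f_1(q_{t-1})\ge f_0(q_{t-1})$. For $t>j$, we have $q_{t-1}\ge\ell_j$, and so $q_t=f_0(q_{t-1})\ge f_1(q_{t-1})$. The Lemma now gives $K=0$.

**Part 2.** Put $a=v/s_1^2$, so that $1-r=a/(T+a)$. The $k$-th inequality in (8) is equivalent to

$$1-\frac{s_0^2}{s_1^2}\le\frac a{k+a}+\frac a{T-k}=\frac{4(1-r)}{1-(T-a-2k)^2/(T+a)^2}.\tag{12}$$

The right side is at least $4(1-r)$. This proves the first claim.

The hypothesis of the second claim forces $r>3/4$, that is, $a<T/3$. An integer $k$ nearest to $(T-a)/2$ then lies in $\{1,\dots,T-1\}$ and satisfies $|T-a-2k|\le1$. For this $k$, the right side of (12) is at most $4(1-r)/(1-T^{-2})$. So (12) fails.

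For the third claim, put $\lambda=Ts_1^2/v$ and take $k=T/3$. With $s_0=0$, the inequality becomes $(2\lambda+3)(\lambda-3)\le0$. This is equivalent to $r\le3/4$, which is sufficient by the first claim.

Finally, take $b=s_z\zeta$ in (3), with one standard normal $\zeta$ shared by both regimes. This population has $\Psi=(s_1-s_0)^2$, so $K\le(s_1-s_0)^2$. Applying (7) with $k=\lfloor\sqrt T\rfloor$ gives the matching lower limit.

**Part 3.** The Lemma gives sufficiency. For necessity, take a Gaussian coupling that satisfies (6). Then

$$\operatorname{Cov}(G_t^z,G_u^{z'})=s_z^2\qquad\text{for all }t<u\text{ and all }z,z'.$$

We select one variable $V_t\in\{G_t^0,G_t^1\}$ at each time. All variables $G_u^z$ with $u\ge t$ have the same covariances with $V_1,\dots,V_{t-1}$. They therefore have the same projection onto the span of these variables. Suppose inductively that this projection has variance $q_{t-1}$, as it does for $t=1$.

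The residual of $G_t^z$ then has variance $v_z+s_z^2-q_{t-1}$. Its covariance with every later residual is $s_z^2-q_{t-1}$. If $t<T$, the variance is positive, since a zero variance would make that covariance equal to $-v_z\ne0$.

Selecting $V_t=G_t^z$ thus raises the variance of the common projection to $f_z(q_{t-1})$. Choosing the maximizing $z$ completes the induction. At $t=T$, nonnegativity of both residual variances gives $q_{T-1}\le\min_z(v_z+s_z^2)$. ∎

## Appendix C: Proof of Theorem 3

For a real symmetric matrix $D$, let $D^\#$ have entries $\operatorname{sign}(u-t)D_{tu}$. This matrix is antisymmetric. We include the classical norm estimates for completeness.

**Lower bound on $\varepsilon_T$.** Put $\vartheta_l=(2l-1)\pi/T$. For $1\le j<T$,

$$\cot(\vartheta/2)\sin j\vartheta=1+2\sum_{h=1}^{j-1}\cos h\vartheta+\cos j\vartheta .$$

Each cosine on the right sums to zero over $\vartheta_1,\dots,\vartheta_T$. Hence

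$$\operatorname{sign}(j)=\frac1T\sum_{l=1}^T\cot(\vartheta_l/2)\sin j\vartheta_l,\qquad|j|<T.$$

The matrix with entries $\sin\{(u-t)\vartheta\}D_{tu}$ is the entrywise imaginary part of a unitary conjugate of $D$. Its norm is therefore at most $\|D\|$. It follows that $\|D^\#\|\le\kappa_T\|D\|$, where

$$\kappa_T=\frac1T\sum_{l=1}^T|\cot(\vartheta_l/2)|=\frac2\pi\log T+O(1).$$

Write $\Sigma^1=I+B+D$ and $\Sigma^0=I+B-D$. If $\|\Sigma^z-I\|\le\varepsilon$ for both $z$, then $\|B\|,\|D\|\le\varepsilon$. The matrix $C=B+D^\#$ satisfies (6), and

$$\|M(C)-I\|\le\varepsilon+\|C\|\le(2+\kappa_T)\varepsilon .$$

So $C$ is feasible whenever $\varepsilon\le1/(2+\kappa_T)$.

**Upper bound on $\varepsilon_T$.** Take $\Sigma^1=I+D$ and $\Sigma^0=I-D$, where $D_{tt}=0$ and

$$D_{tu}=\frac{2\varepsilon}\pi\,\frac{\sin\{\pi(u-t)/2\}}{u-t}\qquad(t\ne u).$$

This is the Toeplitz matrix with symbol $\varepsilon\operatorname{sign}(\cos\vartheta)$, so $\|D\|\le\varepsilon$.

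A feasible $C$ has $\|C\|\le1+\varepsilon$. If it satisfies (6), then $(C-C^\top)/2=D^\#$, and so $\|D^\#\|\le1+\varepsilon$. The complex unit vector $w_t=\mathrm i^t/\sqrt T$, however, gives

$$|w^*D^\#w|=\frac{4\varepsilon}\pi\sum_{\substack{1\le j<T\\ j\text{ odd}}}\frac{1-j/T}j=\varepsilon\Big\{\frac2\pi\log T+O(1)\Big\}.$$

Thus $K=0$ forces $\varepsilon\le\{1+o(1)\}\pi/(2\log T)$. ∎

## Appendix D: Proof of Theorem 4

A *type* $y$ lists one regime's potential outcomes for all times and prompt histories. There are finitely many types. Let $Q_y$ be the protocol law generated by $y$. Write $y\sim y'$ if the two types have the same prompt effect at every time and history.

Every protocol law is a mixture of the $Q_y$. To see this, move through the tree of prompt histories. At each node, draw the outcome from its conditional law given the prompts and outcomes on the path to that node (compare Gill and Robins, 2001). Because $P$ has full support, its mixture gives positive weight to every type.

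The compatible pairs form the polytope

$$\mathcal C=\operatorname{conv}\{(Q_y,Q_{y'}):y\sim y'\}.$$

Let $\mathcal D$ be the set of pairs of protocol laws that satisfy (9), and let $\mathcal A$ be its affine hull. By (1), $\mathcal C\subseteq\mathcal D$. It suffices to show that $(P,P)$ is interior to $\mathcal C$ relative to $\mathcal A$.

Suppose it is not. The supporting hyperplane theorem then gives a functional

$$\Lambda(P_1,P_0)=\int\phi_1\,dP_1-\int\phi_0\,dP_0$$

that is nonconstant on $\mathcal A$, nonpositive on $\mathcal C$, and zero at $(P,P)$.

The point $(P,P)$ is a mixture of all the pairs $(Q_y,Q_y)$ with positive weights, so $\Lambda$ vanishes at each of them. We may therefore define

$$F(y)=\int\phi_1\,dQ_y=\int\phi_0\,dQ_y .$$

If $y\sim y'$, then $F(y)\le F(y')$. By symmetry, $F(y)=F(y')$.

We claim that any function of the form $y\mapsto\int\phi\,dQ_y$ with this invariance is affine in the prompt effects of $y$. We use induction on the horizon; horizon zero is trivial.

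Write $y=(i,u,j,u')$. Here $i,j$ are the first outcomes after prompts 1 and 0, and $u,u'$ are the corresponding continuation types. Conditioning on the first prompt gives

$$F(y)=F_1(i,u)+F_0(j,u'),$$

where $F_1(i,\cdot)$ and $F_0(j,\cdot)$ have the same integral form with horizon $T-1$. Increasing both $i$ and $j$ by one leaves every prompt effect unchanged. Hence

$$F_1(i+1,u)-F_1(i,u)=F_0(j,u')-F_0(j+1,u')$$

for all $i,j<m$ and all $u,u'$. Both sides must equal one constant $c$, so

$$F(y)=c(i-j)+F_1(0,u)+F_0(0,u').$$

The last two terms inherit the invariance. The induction hypothesis now proves the claim.

It follows that $\Lambda(P_1,P_0)$ is a linear combination of the differences in mean prompt effect at each prompt history. By (1), these are the differences in (9). So $\Lambda$ vanishes on $\mathcal D$, and hence on $\mathcal A$. This is a contradiction. ∎

## Appendix E: Proof of Theorem 5

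**Part 1.** The sample covariances are asymptotically normal, and $\rho_k$ is a smooth function of nonsingular covariance matrices. The delta method gives $\sqrt n(\hat\rho_k-\rho_k)/\hat\omega\Rightarrow N(0,1)$. Under $H_0$, (7) gives $\rho_k\le0$. Both claims follow.

**Part 2.** The main task is to show that, to first order, $\rho_k\le0$ is the only restriction on the covariances near $\theta$.

*Step 1: a coupling of rank at least $2T-1$.* Use the notation of Appendix B. We have $\ell_k=h_k$, and $\ell_j<h_j$ for $j\ne k$. Set $q_t=\ell_t$ for $t\le k$ and $q_t=h_t$ for $t\ge k$. By (11),

$$f_0(\ell_{k-1})<f_0(h_{k-1})=h_k=f_1(\ell_{k-1}).$$

If $k\le T-2$, we also have

$$f_1(h_k)=\ell_{k+1}<h_{k+1}=f_0(h_k).$$

Since $f_1-f_0$ is decreasing, $q_t=\max_zf_z(q_{t-1})$ for every $1\le t<T$, and the maximizer is unique.

Apply the Lemma to this sequence. For $t<T$, both $e_t^1$ and $e_t^0$ have positive variance. The one with the nonmaximizing index also has positive variance given $J_t$. They are conditionally independent given $J_t$, so their covariance matrix is nonsingular. In addition, $\operatorname{Var}e_T^1=s_1^2-s_0^2>0$.

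The conditional covariance of $(G_t^1,G_t^0)$ given $\mathcal G_{t-1}$ dominates the covariance of $(e_t^1,e_t^0)$. Summing ranks over $t$, the joint covariance matrix has rank at least $2T-1$.

*Step 2: perturbation.* Hold the diagonal of $C$ at its value in this coupling, and define the other entries by (6). The block matrix $M$ is then an affine function of $(\Sigma^1,\Sigma^0)$.

Let $c=\operatorname{Cov}(R_-^1,R_+^1)/\operatorname{Var}R_-^1$, evaluated at $\theta$. Let $w$ be the coefficient vector of $R_+^0-cR_-^1$. By (6),

$$w^\top Mw=\operatorname{Var}R_+^0-2c\operatorname{Cov}(R_-^1,R_+^1)+c^2\operatorname{Var}R_-^1 .$$

At $\theta$ this equals $h_k-\ell_k=0$. By Step 1, $w$ spans the kernel of $M$ there.

The derivative of $w^\top Mw$ in a direction $H'$ is $-2\sqrt{h_k}\,\dot\rho(H')$. If $\dot\rho(H')<0$, the simple zero eigenvalue of $M$ thus has positive derivative, while the other eigenvalues stay positive nearby. By Theorem 1, $\theta+H'/\sqrt n$ is compatible for all large $n$.

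*Step 3: the power bound.* By (2), the likelihood depends on $\theta$ only through the Gaussian scores. The family is locally asymptotically normal, with information norm

$$\|H\|_{\mathcal I}^2=\sum_z\frac{\pi_z}2\operatorname{tr}\big[\{(\Sigma^z)^{-1}H^z\}^2\big].$$

In such a family, a test with asymptotic level $\alpha$ at local parameter $H'$ has asymptotic power at most $\Phi(\|H-H'\|_{\mathcal I}-c_\alpha)$ at $H$. This is the Neyman–Pearson bound in the limit experiment (van der Vaart, 1998, Chapters 7 and 15).

Write $\dot\rho(H)=\sum_z\operatorname{tr}(D^zH^z)$ with $D^z$ symmetric, and put $\Gamma^z=2\Sigma^zD^z\Sigma^z/\pi_z$. The variance formula for Gaussian quadratic forms gives

$$\omega^2=\sum_z\frac2{\pi_z}\operatorname{tr}\{(D^z\Sigma^z)^2\}=\dot\rho(\Gamma)=\|\Gamma\|_{\mathcal I}^2>0 .$$

For $\gamma>0$, set $H'=H-\{\dot\rho(H)+\gamma\}\Gamma/\omega^2$. Then $\dot\rho(H')=-\gamma$, so Step 2 applies. Also $\|H-H'\|_{\mathcal I}=\{\dot\rho(H)+\gamma\}/\omega$. Letting $\gamma\downarrow0$ proves the bound.

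Finally, along any sequence $\theta_n=\theta+O(n^{-1/2})$, the delta method gives

$$\sqrt n\{\hat\rho_k-\rho_k(\theta_n)\}/\hat\omega\Rightarrow N(0,1).$$

Compatible sequences have $\rho_k(\theta_n)\le0$, so the split test meets the level condition. For $\theta_n=\theta+H/\sqrt n$, we have $\sqrt n\rho_k(\theta_n)\to\dot\rho(H)$, so it attains the bound. ∎
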